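# Exact minimax risk of copula density estimation with unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a copula density over anisotropic Legendre ellipsoids when the margins are unknown. For every dimension, smoothness vector and radius, we determine the minimax integrated squared error over all estimators, up to a factor $1+o(1)$. There are three regimes. In the first, the margins cost nothing, and the constant is of Pinsker type with an arcsine weight. In the second, the risk comes entirely from the margins and has a different, explicit constant. On the boundary between them, the margins cost a constant factor, which we identify. A shrunken orthogonal projection based on ranks attains the exact risk in each case.

**Keywords** Copula coefficients · Minimax theory · Pinsker constant · Legendre polynomials · Ranks

## 1 Introduction

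Let $\mathbf X=(X_1,\dots,X_d)^T$, $d\ge2$, be a random vector with continuous margins $F_1,\dots,F_d$. By Sklar (1959), its law is determined by these margins and by its copula, the distribution function of $\mathbf U=(F_1(X_1),\dots,F_d(X_d))^T$. We suppose that $\mathbf U$ has a density $c$ on $I^d=[0,1]^d$. The problem is to estimate $c$ from $n$ independent copies of $\mathbf X$ without knowing the margins.

Available methods include kernels (Geenens et al., 2017), orthogonal series (Kiwitt and Neumeyer, 2008; Kallenberg, 2009) and wavelets. On isotropic Besov classes of smoothness $s$, Genest et al. (2009) reach the classical order $n^{-2s/(2s+d)}$ for $d=2$. Autin et al. (2010) reach it adaptively for bounded densities, up to a logarithm. Ngounou Bakam and Pommeret (2020) work on Legendre ellipsoids with exponents $\beta_1,\dots,\beta_d$. Their Proposition 8 bounds the maximal risk of a projection estimator by a multiple of
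$$n^{-b/(b+2d+4)},\qquad b^{-1}=\textstyle\sum_j\beta_j^{-1}.$$
The minimax results in these works concern orders of convergence. To our knowledge, the exact minimax integrated squared error of a copula density has not been determined before.

In this paper we determine it on the ellipsoids of Ngounou Bakam and Pommeret. Theorem 1 shows that the minimax risk is equivalent to
$$\Upsilon\,\max\big(n^{-b/(b+1)},\,n^{-\min_j\beta_j/2}\big),$$
and gives the constant $\Upsilon$ and an estimator attaining it. The exponent is always better than $b/(b+2d+4)$. No boundedness or minimal smoothness is assumed.

Several tools are borrowed. Exact constants on ellipsoids go back to Pinsker (1980) and, for densities, to Efromovich and Pinsker (1982); see Efromovich (2007) for anisotropic classes. We smooth ranks with the kernels of the empirical beta copula of Segers et al. (2017). The lower bound uses localized priors, as in Golubev and Nussbaum (1990), and the van Trees inequality (Gill and Levit, 1995). The new step is to evaluate the effect of the unknown margins exactly, in both bounds.

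Section 2 constructs the estimator, Section 3 states its properties and the minimax results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Construction of the estimator

Let $(Q_m)_{m\ge0}$ be the orthonormal Legendre polynomials on $I$, and $Q_{\mathbf m}(\mathbf u)=\prod_jQ_{m_j}(u_j)$. Write $f_{\mathbf m}=\langle f,Q_{\mathbf m}\rangle$, and $\rho_{\mathbf m}=\langle c,Q_{\mathbf m}\rangle$ for the copula coefficients. Fix $L>1$ and $\beta_1,\dots,\beta_d>0$, labelled so that $\beta_1$ is the smallest. Put
$$a(\mathbf x)=\sum_jx_j^{\beta_j},\qquad \|f\|_\beta^2=\sum_{\mathbf m}(1+a(\mathbf m))f_{\mathbf m}^2 .$$
The ellipsoid $\mathcal F=\mathcal F_\beta(L)$ is the set of copula densities with $\|c\|_\beta^2<L$.

The regime is determined by
$$\Delta=\frac1{\beta_1}-1-\sum_{j\ge2}\frac1{\beta_j},\qquad \gamma=\mathbb 1(\Delta\ge0),\qquad \nu=\mathbb 1(\Delta\le0).$$
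Set
$$v_n=\max\big(n^{-b/(b+1)},n^{-\beta_1/2}\big),\qquad N_j=v_n^{-1/\beta_j},\qquad \Pi=N_1\cdots N_d,$$
and $\mathbf m/\mathbf N=(m_j/N_j)_j$. Since $\Delta$ has the sign of $b/(b+1)-\beta_1/2$, the following facts hold.

- **(F1)** If $\nu=1$, then $\Pi=nv_n$. Otherwise $\Pi=o(nv_n)$.
- **(F2)** If $\gamma=1$, then $\beta_1<1$ and $N_1=\sqrt n$.
- **(F3)** For $j\ge2$, and also for $j=1$ if $\gamma=0$, both $n^{-\min(1,\beta_j/2)}/v_n$ and $N_j/\sqrt n$ are negative powers of $n$.

**Estimated coefficients.** Let $B_{r,k}$ be the Beta$(r,k+1-r)$ density and $q_{m,k}(r)=\int Q_mB_{r,k}$. For $j\ge2$, put $k_j=\lfloor n/\log n\rfloor$ and set aside a group of $k_j-1$ observations, these groups being disjoint. Call the remaining observations $\mathbf X_1,\dots,\mathbf X_{k_1}$, so that $k_1\sim n$.

Let $R_{i1}$ be the rank of $X_{i1}$ among $X_{11},\dots,X_{k_11}$. For $j\ge2$, let $R_{ij}-1$ count the observations of group $j$ whose $j$-th coordinate is below $X_{ij}$. Define
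$$\widehat\rho_{\mathbf m}=\frac1{k_1}\sum_{i=1}^{k_1}\prod_{j=1}^dq_{m_j,k_j}(R_{ij}).$$

**Weights.** On $\mathbb R_+^d$ let $\lambda(\mathbf x)=e^{-\gamma x_1^2}$, and put
$$\kappa_0=\sup_{t>0}\frac{1-e^{-\gamma t^2}}{t^{\beta_1}},\qquad\mathcal K=\{\kappa>0:\kappa\ge\kappa_0\}.$$
For $\kappa\in\mathcal K$ we have $\kappa a\ge1-\lambda$, and we define
$$w_\kappa=\Big(1-\sqrt{(\kappa a-1+\lambda)/\lambda}\Big)_+,\qquad V(\kappa)=\int_{\mathbb R_+^d}\lambda w_\kappa^2 .$$
The function $w_\kappa$ is continuous and supported in $\{\kappa a\le1\}$. For $\gamma=0$ it is Pinsker's filter.

Let $w_{\mathbf m}=1$ if $\max_jm_j<\lceil\log n\rceil$, and $w_{\mathbf m}=w_\kappa(\mathbf m/\mathbf N)$ otherwise. The estimator is
$$\widehat c_\kappa=\sum_{\mathbf m}w_{\mathbf m}\widehat\rho_{\mathbf m}Q_{\mathbf m}.$$

**Remark 1.** The law of $\widehat c_\kappa$ does not depend on the margins. Projecting it in $L^2$ onto the closed convex set of copula densities gives a genuine copula density and does not increase the loss.

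## 3 Some properties of the estimator

### 3.1 Elementary properties

Let $R$ be uniform on $\{1,\dots,k\}$, and let $U$ have density $B_{R,k}$ given $R$. Equivalently, $U$ is uniform and $R-1$ is binomial$(k-1,U)$ given $U$. Put $Tf(r)=\mathbb E[f(U)\mid R=r]$. Its adjoint is $T^*g(u)=\mathbb E[g(R)\mid U=u]$, and $D_k=T^*T$ is the Bernstein–Durrmeyer operator. We also write
$$\omega(u)=\frac1{\pi\sqrt{u(1-u)}},\qquad\omega(\mathbf u)=\prod_j\omega(u_j),\qquad J(c)=\int_{I^d}c\,\omega .$$

**Proposition 1.**

i) (Derriennic, 1981.) We have $D_kQ_m=\lambda_{m,k}Q_m$, where $\lambda_{m,k}=\prod_{i=1}^m\frac{k-i}{k+i}$. Hence
$$1-m(m+1)/k\le\lambda_{m,k}\le e^{-m(m+1)/k}.$$

ii) If $c$ is a copula density, then $c_k=D_k^{\otimes d}c$ is a polynomial copula density, and $\|c_k\|_\beta^2\le\sum_{\max m_j<k}(1+a(\mathbf m))\rho_{\mathbf m}^2$.

iii) The functional $J$ is continuous for $\|\cdot\|_\beta$, and $J(c_k)\to J(c)$ uniformly over $\|c\|_\beta^2\le L$.

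### 3.2 Asymptotic properties

Write $\lambda_m=\lambda_{m,k_1}$.

**Proposition 2.** Let $\varphi\ge0$ be continuous with compact support in $\mathbb R_+^d$. Uniformly over $c\in\mathcal F$,
$$\sum_{\mathbf m}\varphi(\mathbf m/\mathbf N)\big(\mathbb E\widehat\rho_{\mathbf m}-\lambda_{m_1}\rho_{\mathbf m}\big)^2=o(v_n),\tag{1}$$
$$\sum_{\mathbf m}\varphi(\mathbf m/\mathbf N)\mathbb V(\widehat\rho_{\mathbf m})\le\sum_{\mathbf m}\varphi(\mathbf m/\mathbf N)\lambda_{m_1}(1-\lambda_{m_1})\rho_{\mathbf m}^2+\nu v_nJ(c)\int\varphi\lambda+o(v_n).\tag{2}$$

The first term on the right of (2) is due to the unknown first margin. The second is sampling noise.

### 3.3 Minimax results

The minimax risk is
$$\mathcal R_n^\star=\inf_{\widehat c}\ \sup_{c\in\mathcal F}\ \sup_{F_1,\dots,F_d}\mathbb E\|\widehat c-c\|_2^2,$$
where $\widehat c$ ranges over all estimators, rank-based or not, and the margins are continuous. Put
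$$\Psi(c,\kappa)=\kappa\big(L-\|c\|_\beta^2\big)+\nu J(c)V(\kappa).$$

**Proposition 3.** For every $\kappa\in\mathcal K$,
$$\limsup_n\ v_n^{-1}\sup_{c\in\mathcal F}\mathbb E\|\widehat c_\kappa-c\|_2^2\le\sup_{c\in\mathcal F}\Psi(c,\kappa).$$

**Proposition 4.** For every polynomial $c_0\in\mathcal F$ that is positive on $I^d$,
$$\liminf_n\ v_n^{-1}\mathcal R_n^\star\ge\inf_{\kappa\in\mathcal K}\Psi(c_0,\kappa).$$

These bounds match, which gives the main result.

**Theorem 1.** For all $d\ge2$, $\beta\in(0,\infty)^d$ and $L>1$,
$$\lim_n\frac{\mathcal R_n^\star}{v_n}=\Upsilon:=\min_{\kappa\in\mathcal K}\sup_{c\in\mathcal F}\Psi(c,\kappa)\in(0,\infty),$$
and $\widehat c_\kappa$ attains this limit for any minimizing $\kappa$. The three cases are as follows.

i) If $\Delta<0$, then $\mathcal R_n^\star\sim\Upsilon^\circ n^{-b/(b+1)}$, where
$$\Upsilon^\circ=\sup_{c\in\mathcal F}\Big((b+1)\big(L-\|c\|_\beta^2\big)\Big)^{\frac1{b+1}}\Big(\frac{b\,\mathcal V J(c)}{b+2}\Big)^{\frac b{b+1}},\qquad\mathcal V=\frac{\prod_j\Gamma(1+1/\beta_j)}{\Gamma(1+1/b)}.$$

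ii) If $\Delta>0$, then
$$\mathcal R_n^\star\sim(L-1)\Big(\sup_{t>0}\frac{1-e^{-t^2}}{t^{\beta_1}}\Big)\,n^{-\beta_1/2}.$$

iii) If $\Delta=0$, then $\mathcal R_n^\star\sim\Upsilon n^{-\beta_1/2}$, where
$$\Upsilon=\min_{\kappa\ge\kappa_0}\sup_{c\in\mathcal F}\Big\{\kappa\big(L-\|c\|_\beta^2\big)+J(c)\int_{\mathbb R_+^d}\Big(e^{-x_1^2/2}-\sqrt{\kappa a(\mathbf x)-1+e^{-x_1^2}}\Big)_+^2d\mathbf x\Big\}.$$

**Corollary 1.** With known margins, the minimax risk satisfies $\mathcal R_n^\circ\sim\Upsilon^\circ n^{-b/(b+1)}$ for every $\beta$. The ratio $\mathcal R_n^\star/\mathcal R_n^\circ$ tends to $1$ if $\Delta<0$, to a finite limit larger than $1$ if $\Delta=0$, and to infinity if $\Delta>0$.

**Remark 2.** Take $d=2$. For $\beta=(4,4)$, the bound of Ngounou Bakam and Pommeret has order $n^{-1/5}$, while the true order is $n^{-2/3}$. The vector $\beta=(1/2,1)$ is critical. For $\beta=(1/2,2)$, the order is $n^{-1/4}$ with unknown margins and $n^{-2/7}$ with known margins.

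**Remark 3.** Case i) contains all isotropic ellipsoids. Its constant is strictly larger than the value at independence, which is the usual Pinsker constant. Indeed, $c=1+tQ_2(u_1)Q_2(u_2)$ has $J(c)=1+5t/16$ and $\|c\|_\beta^2=1+O(t^2)$.

## 4 Conclusion

Theorem 1 gives the first-order minimax risk on every nonempty ellipsoid $\mathcal F_\beta(L)$, so neither its rates nor its constants can be improved. The estimator uses $\beta$ and $L$. Attaining the same constants with data-driven weights is not addressed here.

## APPENDIX: Proofs

We write $\|\cdot\|$ for $L^2$ norms under uniform probability measures, and $\lesssim$ for inequality up to a constant. Bounds for one-variable operators extend to several variables by expanding in the other coordinates.

The operator $\mathcal Lf=-(u(1-u)f')'$ satisfies $\mathcal LQ_m=m(m+1)Q_m$. For Lipschitz $f$,
$$\mathcal E(f):=\int u(1-u)f'(u)^2du=\sum_mm(m+1)f_m^2 .$$
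From $Q_m^2\le2m+1$ we get
$$\sum_{m\le M}Q_m^2\le(M+1)^2.\tag{3}$$
Proposition 1, whose proof does not use the three lemmas below, gives for every $\alpha>0$
$$1-\lambda_{m,k}\le\min(1,2m^2/k)\le2k^{-\min(1,\alpha/2)}m^\alpha.\tag{4}$$

**Lemma 1.** Let $\psi_{m,k}(u)=\mathbb E[q_{m,k}(R)^2\mid U=u]$. Then $\psi_{m,k}\lesssim\omega$. For every polynomial $p$,
$$\int p\,\psi_{m,k}-\lambda_{m,k}\int p\,\omega\to0\quad\text{as }\min(m,k)\to\infty.$$

*Proof.* Bernstein's inequality (Szegő, 1975, Theorem 7.3.3) gives $Q_m^2\le3\omega$. Laplace's formula (ibid., Theorem 8.21.2) gives, for $2u-1=\cos\theta$,
$$Q_m(u)^2=2\omega(u)\cos^2\big((m+\tfrac12)\theta-\tfrac\pi4\big)+o(1).$$
Hence $\int pQ_m^2\to\int p\,\omega$.

By Jensen's inequality, $\psi_{m,k}\le3D_k\omega$. We have $\mathbb E[U^{-1/2}\mid R]\lesssim\sqrt{k/R}$ and $\mathbb E[k/R\mid U]\le1/U$. By symmetry, $D_k\omega\lesssim\omega$.

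Finally,
$$\lambda_{m,k}\int pQ_m^2-\int p\,\psi_{m,k}=\mathbb E\big[(p(U)-Tp(R))\,q_{m,k}(R)\,Q_m(U)\big].$$
Since $\mathbb V(U\mid R)\le1/k$, Cauchy–Schwarz bounds this by $\|p'\|_\infty k^{-1/2}$ in absolute value. ∎

**Lemma 2.** Let $k-1\ge1$ independent uniform points cut $I$ into consecutive intervals $I_1,\dots,I_k$, and set $Af=\sum_rB_{r,k}\int_{I_r}f$. Let $P_M$ be the projection on degrees at most $M$, where $M\ge1$. Then $\mathbb E\|Af\|^2\le2\|f\|^2$. For $\alpha>0$ and $\eta=\min(1/2,\alpha/4)$,
$$\mathbb E\|P_M(Af-f)\|^2\lesssim\Big(k^{-\min(1,\alpha/2)}\log k+\frac{M^{2-\eta}}k\Big)\sum_m(1+m^\alpha)f_m^2 .$$

*Proof.* We have $Af=T^*g$ with $g(r)=k\int_{I_r}f$. The first claim follows from
$$\mathbb E\|g\|^2=k\iint f(u)f(u')(1-|u-u'|)^{k-1}du\,du'\le2\|f\|^2.$$
For the second, write $g=Tf+g_1+g_2$, where
$$g_1(r)=k\int_{I_r}(f-Tf(r)),\qquad g_2(r)=(k|I_r|-1)Tf(r).$$
The term $\|D_kf-f\|^2$ is bounded by (4).

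Put $Z=\sum_r\int_{I_r}(f-Tf(r))^2$. Then $\|g_1\|^2\le kZ\max_r|I_r|$ and $Z\le4k\|f\|^2$. The index of the interval containing $u$ has the law of $R$ given $U=u$, so $\mathbb EZ=\sum(1-\lambda_{m,k})f_m^2$. Also $\max_r|I_r|\le4\log k/(k-1)$ outside an event of probability at most $k^{-3}$. Thus
$$\mathbb E\|g_1\|^2\lesssim(\log k)\,\mathbb EZ+\|f\|^2/k,$$
and (4) applies again.

The covariance matrix of the spacings $(|I_r|)_r$ is at most $k^{-2}$ times the identity. Therefore
$$\mathbb E\|P_MT^*g_2\|^2\le k^{-2}\sum_rTf(r)^2\sum_{m\le M}q_{m,k}(r)^2.$$
The inner sum is at most $(M+1)^2$, and its average over $r$ is at most $M+1$. Split $f$ at degree $M^{1/4}$. By (3), the square of the low part is pointwise $\lesssim M^{1/2}\|f\|^2$. The high part has squared norm at most $M^{-\alpha/4}\sum m^\alpha f_m^2$. The two parts give the factors $M^{3/2}/k$ and $M^{2-\alpha/4}/k$. ∎

**Lemma 3.** Let $Sg(r)=g(U_{(r)})$, where $U_{(1)}<\dots<U_{(k)}$ are uniform order statistics. For every integer $p\ge1$ and $\eta\in(0,1)$ there is $M$ such that, for all $k$ and all polynomials $g$,
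$$\big|\mathbb E\langle(TT^*)^pSg,Sg\rangle-\langle D_k^pg,g\rangle\big|\le4\eta\Big(\|g\|^2+\frac{\mathcal E(g)}k\Big)+\frac1\eta\int_{ku(1-u)<M}g^2 .$$

*Proof.* Let $r_0,\dots,r_p$ be a stationary Markov chain with kernel $TT^*$, independent of the order statistics. Put $Y=U_{(r_0)}$ and $Z=U_{(r_p)}$. Let $Z'$ be obtained from $Y$ by $p$ steps of the kernel $D_k$. All three variables are uniform, and the quantity to bound is $|\mathbb E[g(Y)(g(Z)-g(Z'))]|$.

Put $\sigma(u)=\sqrt{u(1-u)/k}$. Condition on $Y=u$, along any sequence with $ku(1-u)\to\infty$. On windows $u+O(\sigma(u))$, the function $\sigma$ equals $(1+o(1))\sigma(u)$. Identify the rank $r$ with the point $r/k$. By the central limit theorem, each binomial or beta half-step started in such a window has an increment that, divided by $\sigma(u)$, tends in law to $\mathcal N(0,1)$. Also $r_0-1$ is binomial$(k-1,u)$. Hence
$$\frac{Z'-u}{\sigma(u)}\Rightarrow\mathcal N(0,2p),\qquad\frac{r_p-r_0}{k\sigma(u)}\Rightarrow\mathcal N(0,2p).$$

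In particular, $l=r_p-r_0$ satisfies $|l|\to\infty$ in probability. Given the chain with $l>0$, the variable $(Z-u)/(1-u)$ is Beta$(l,k+1-r_0-l)$. So $Z-u$ has conditional mean $(1+o_{\mathbb P}(1))l/k$ and coefficient of variation at most $l^{-1/2}$. The case $l<0$ is symmetric. Thus $(Z-u)/\sigma(u)\Rightarrow\mathcal N(0,2p)$ as well.

Couple $Z$ and $Z'$ by their conditional quantile functions given $Y$. Along every such sequence, $Z-Z'=o_{\mathbb P}(\sigma(u))$. Hence there is $M$ such that the event
$$E=\{kZ(1-Z)\ge4,\ |Z-Z'|\le\eta\sigma(Z)\}$$
has conditional probability at least $1-\eta^2$ whenever $ku(1-u)\ge M$. By Cauchy–Schwarz, $E^c$ contributes at most
$$2\|g\|\Big(\eta^2\|g\|^2+\int_{ku(1-u)<M}g^2\Big)^{1/2}\le3\eta\|g\|^2+\frac1\eta\int_{ku(1-u)<M}g^2.$$

If $kz(1-z)\ge4$ and $|t-z|\le\sigma(z)$, then $\sigma(z)^2\le2\sigma(t)^2$. Consequently
$$\mathbb E\big[(g(Z)-g(Z'))^2\mathbb 1_E\big]\le\int_{kz(1-z)\ge4}\eta\sigma(z)\int_{|t-z|\le\eta\sigma(z)}g'(t)^2\,dt\,dz\le\frac{4\eta^2\mathcal E(g)}k.$$
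So $E$ contributes at most $\eta(\|g\|^2+\mathcal E(g)/k)$. ∎

### Proof of Proposition 1

The operator $T$ maps $u^m$ to $r(r+1)\cdots(r+m-1)/((k+1)\cdots(k+m))$. Hence $D_ku^m$ equals $\lambda_{m,k}u^m$ plus terms of lower degree. Since $D_k$ is self-adjoint, the $Q_m$ are its eigenfunctions. The bounds follow from $1-2t\le\frac{1-t}{1+t}\le e^{-2t}$ on $[0,1]$ and from $\lambda_{m,k}=0$ for $m\ge k$. Part ii) follows because $D_k$ is a Markov kernel preserving the uniform law.

For iii), let $f^{(i)}$ be the part of the expansion of $f$ with $2^i\le1+a(\mathbf m)<2^{i+1}$. By (3), $\|f^{(i)}\|_\infty\lesssim2^{i/b}\|f^{(i)}\|$. Interpolation gives $\|f^{(i)}\|_p\lesssim2^{-i/4}\|f\|_\beta$ for some $p>2$. Since $\omega\in L^{p/(p-1)}$,
$$\int|f^{(i)}|\,\omega\lesssim2^{-i/4}\|f\|_\beta.\tag{5}$$
This proves continuity. It also reduces the uniform convergence to finitely many coefficients, for which $\lambda_{m,k}\to1$. ∎

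### Proof of Proposition 2

We first record that
$$\sup_{m\ge1}m^{-\beta_1}\big|\lambda_m-e^{-\gamma(m/N_1)^2}\big|=o(v_n).\tag{6}$$
For $\gamma=0$ this follows from (4) and (F3). For $\gamma=1$, Proposition 1 i) shows that $\lambda_m-e^{-m^2/n}$ tends to zero uniformly in $m$ and is $O(m^2/n)$. This suffices by (F2).

We may take the margins uniform. Let $\mathcal G$ be generated by the groups set aside and by $X_{11},\dots,X_{k_11}$. Given $\mathcal G$, the vectors $(X_{i2},\dots,X_{id})$ are independent with densities $c(X_{i1},\cdot)$.

*Step 1: the conditional variance.* Given $\mathbf X_1=\mathbf u$, the variables $R_{1j}-1$ are independent and binomial$(k_j-1,u_j)$. Thus
$$\mathbb E\,\mathbb V(\widehat\rho_{\mathbf m}\mid\mathcal G)\le\frac1{k_1}\int c(\mathbf u)\prod_j\psi_{m_j,k_j}(u_j)\,d\mathbf u.$$
By Lemma 1 and (5), the integral is uniformly bounded. It equals $J(c)\prod_j\lambda_{m_j,k_j}+o(1)$ as $n$ and $\min_jm_j$ tend to infinity, uniformly on $\mathcal F$. On the support of $\varphi$, the product is $\lambda(\mathbf m/\mathbf N)+o(1)$, by (4), (6) and (F3). A Riemann sum and (F1) give
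$$\sum_{\mathbf m}\varphi(\mathbf m/\mathbf N)\,\mathbb E\,\mathbb V(\widehat\rho_{\mathbf m}\mid\mathcal G)\le\nu v_nJ(c)\int\varphi\lambda+o(v_n).$$

*Step 2: the conditional mean.* We have $\mathbb E[\widehat\rho_{\mathbf m}\mid\mathcal G]=\langle A_1\cdots A_dc,Q_{\mathbf m}\rangle$. Here $A_1=T^*S$ acts on the first coordinate with $k=k_1$. For $j\ge2$, $A_j$ is the operator of Lemma 2 acting on coordinate $j$ with $k=k_j$. These random operators are independent, and
$$\mathbb EA_1=D_{k_1},\qquad\mathbb E\|A_1h\|^2\le\mathbb E\|Sh\|^2=\|h\|^2.\tag{7}$$

Choose $M_0\ge1$ with $\operatorname{supp}\varphi\subset[0,M_0]^d$. Let $P$ project on the degrees $m_j\le M_0N_j$ for $j\ge2$, and put $f=Pc$. For $j\ge2$ we have $N_j^2\le N_1N_j\le\Pi\le nv_n$. Removing the $A_j$ one at a time, Lemma 2, (F3) and (7) therefore give
$$\mathbb E\|PA_1\cdots A_dc-A_1f\|^2=o(v_n).$$
This proves (1). To obtain (2), it remains to show that $G(f)=G_0(f)+o(v_n)$ and $G_0(f)=O(v_n)$, where
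$$G(h)=\sum_{\mathbf m}\varphi(\mathbf m/\mathbf N)\mathbb V\langle A_1h,Q_{\mathbf m}\rangle,\qquad G_0(h)=\sum_{\mathbf m}\varphi(\mathbf m/\mathbf N)\lambda_{m_1}(1-\lambda_{m_1})h_{\mathbf m}^2.$$
Both are squared seminorms. By (7), both are at most $2\|\varphi\|_\infty|h|_*^2$, where $|h|_*^2=\sum(1-\lambda_{m_1})h_{\mathbf m}^2$. By (4), $|f|_*^2$ is $O(v_n)$, and it is $o(v_n)$ if $\gamma=0$. So assume from now on that $\gamma=1$.

*Step 3: reduction to degrees of order $\sqrt n$.* Fix $\delta\in(0,1)$. Put $g=(D_{\lceil n/\delta\rceil}-D_{\lceil\delta n\rceil})f$, the operators acting on the first coordinate. Write $g_{\mathbf m}=\mu_{m_1}f_{\mathbf m}$ and $t=m_1^2/n$. For large $n$, Proposition 1 gives
$$0\le\mu_{m_1}\le\min(2t/\delta,e^{-\delta t/2}),\qquad1-\mu_{m_1}\le\min(1,2\delta t)+e^{-t/(2\delta)}.$$
Since $m_1^{-\beta_1}=v_nt^{-\beta_1/2}$ and $0<\beta_1<1$, it follows that
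$$|f-g|_*^2\le\epsilon(\delta)v_n,\qquad\sum_{\mathbf m}(1+m_1^2/n)g_{\mathbf m}^2=O_\delta(v_n),\tag{8}$$
where $\epsilon(\delta)\to0$ as $\delta\to0$.

We also need to control $g$ near the boundary. Since $c(u_1,\cdot)$ is a probability density, (3) gives
$$\|f(u_1,\cdot)\|^2\lesssim\prod_{j\ge2}N_j^2=\Pi^2/n\le nv_n^2.$$
The same bound holds for $g$, because the $D_k$ are Markov kernels. Hence, for fixed $M$,
$$\int_{k_1u_1(1-u_1)<M}g^2\lesssim Mv_n^2=o(v_n).\tag{9}$$

*Step 4: comparison of $G$ and $G_0$.* We have
$$G(g)-G_0(g)=\sum_{\mathbf m}\varphi(\mathbf m/\mathbf N)\big(\mathbb E\langle A_1g,Q_{\mathbf m}\rangle^2-\lambda_{m_1}g_{\mathbf m}^2\big).$$
Regard $\varphi$ as a continuous function of $(e^{-x_1^2},x_2,\dots,x_d)\in[0,1]\times[0,M_0]^{d-1}$. Fix $\varepsilon>0$. By Weierstrass' theorem, for large $n$, $\varphi(\mathbf m/\mathbf N)$ is uniformly within $\varepsilon$ of a finite sum
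$$\sum_p\lambda_{m_1}^p\,\varphi_p(m_2/N_2,\dots,m_d/N_d),$$
with fixed bounded functions $\varphi_p$. By (7), this replacement costs at most $2\varepsilon\|g\|^2$.

For a function $h$ of $u_1$ alone,
$$\sum_m\lambda_m^p\big(\mathbb E\langle A_1h,Q_m\rangle^2-\lambda_mh_m^2\big)=\mathbb E\langle(TT^*)^{p+1}Sh,Sh\rangle-\langle D_{k_1}^{p+1}h,h\rangle.$$
Apply Lemma 3 to each coefficient of $g$ in the variables $u_2,\dots,u_d$, and sum. As $\eta$ is arbitrary, (8) and (9) show that each $p$ contributes $o(v_n)$. Letting $\varepsilon\to0$ gives $G(g)-G_0(g)=o(v_n)$. Finally let $\delta\to0$ and use (8). ∎

### Proof of Proposition 3

Put $\ell=\lceil\log n\rceil$ and
$$e_{\mathbf m}=(1-w_{\mathbf m}\lambda_{m_1})^2+w_{\mathbf m}^2\lambda_{m_1}(1-\lambda_{m_1})=1-\lambda_{m_1}+\lambda_{m_1}(1-w_{\mathbf m})^2.$$
The definition of $w_\kappa$ gives $1-\lambda+\lambda(1-w_\kappa)^2=\min(1,\kappa a)$. By (6), $e_{\mathbf m}\le(\kappa+o(1))v_na(\mathbf m)$ uniformly in $\mathbf m$. If $\max_jm_j<\ell$, then $e_{\mathbf m}\lesssim\ell^2/n=o(v_n)$. Proposition 1 ii) yields
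$$\sum e_{\mathbf m}\rho_{\mathbf m}^2\le\kappa v_n\big(L-\|c_\ell\|_\beta^2\big)+o(v_n).$$

Fix $\varepsilon\in(0,1)$. Let $\varphi=\max(w_\kappa^2,\chi)$, where $0\le\chi\le1$ is continuous, equals $1$ near the origin, and vanishes outside $[0,\varepsilon]^d$. For large $n$,
$$w_{\mathbf m}^2\le\varphi(\mathbf m/\mathbf N)\le w_{\mathbf m}^2+\mathbb 1(m_1\le\varepsilon N_1).$$
By (4), (F2) and (F3), $\sum_{m_1\le\varepsilon N_1}(1-\lambda_{m_1})\rho_{\mathbf m}^2\lesssim(\varepsilon+o(1))v_n$. Apply (1) to the bias and (2) to the variance, and let $\varepsilon\to0$. Uniformly on $\mathcal F$,
$$\mathbb E\|\widehat c_\kappa-c\|^2\le\sum e_{\mathbf m}\rho_{\mathbf m}^2+\nu v_nJ(c)V(\kappa)+o(v_n)\le v_n\Psi(c_\ell,\kappa)+o(v_n).$$
The last step uses Proposition 1 iii). Since $c_\ell\in\mathcal F$, the result follows. ∎

### Proof of Proposition 4

Write $J_0=J(c_0)$ and $L_0=L-\|c_0\|_\beta^2$. Let $\mathcal S$ be the cone of continuous functions $s\ge0$ with compact support in $(0,\infty)^d$, and put
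$$\Phi(s)=\int\Big((1-\lambda)s+\frac{\nu\lambda s}{1+s}\Big).$$
In Steps 1–5 we show that, for nonzero $s\in\mathcal S$,
$$J_0\int as<L_0\quad\Longrightarrow\quad\liminf_n v_n^{-1}\mathcal R_n^\star\ge J_0\Phi(s).\tag{10}$$
Fix a small $\varepsilon>0$ and a large integer $K$. The symbols $O$ and $o$ refer to $n\to\infty$. We write $o^*(1)$ for errors that vanish, uniformly in the indices, when $n\to\infty$, then $K\to\infty$, then $\varepsilon\to0$.

*Step 1: the perturbation.* Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\varepsilon$. For $i\ge1$ put
$$\phi_i(t)=\chi(t)(\sqrt2\cos\pi it-\mu_i),$$
where $\mu_i=O(1/i)$ is chosen so that $\int\phi_i=0$. Since $\chi^2\le\chi\le1$, and centering decreases the norm of $L^2(\chi\,dt)$, we have $\|\sum t_i\phi_i\|^2\le\sum t_i^2$.

Cut $I$ into $K$ equal cells $I_1,\dots,I_K$. An index $\iota$ consists of a cube $\prod_jI_{l_j}\subset[\varepsilon,1-\varepsilon]^d$, with centre $\mathbf z$, and of positive integers $i_1,\dots,i_d$. Define
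$$e_\iota(\mathbf u)=\prod_j\sqrt K\phi_{i_j}(Ku_j-l_j+1),\qquad\mathbf x_\iota=\Big(\frac{Ki_j}{N_j\omega(z_j)}\Big)_j,$$
$$s_\iota=s(\mathbf x_\iota),\qquad\sigma_\iota^2=\frac{v_nc_0(\mathbf z)s_\iota}\Pi.$$
Keep only the indices with $s_\iota>0$. Their number $D$ is of order $\Pi$, and each $i_j$ is of order $N_j$. We have
$$\Big\|\sum t_\iota e_\iota\Big\|^2\le\sum t_\iota^2.\tag{11}$$
For continuous $\psi$, Riemann sums in $(i_j)$ and then in $\mathbf z$ give
$$v_n^{-1}\sum\sigma_\iota^2\psi(\mathbf x_\iota)=J_0\int s\psi+o^*(1).\tag{12}$$

For $\xi\in\mathbb R^D$ put $g_\xi=\sum\sigma_\iota\xi_\iota e_\iota$, and let
$$\Xi=\{\xi:|\xi|^2\le2D,\ \|g_\xi\|_\infty\le v_n^{1/4}\}.$$
The standard Gaussian measure of $\Xi$ tends to $1$. Indeed, $\sup_{\mathbf u}\sum\sigma_\iota^2e_\iota(\mathbf u)^2=O(v_n)$, and $g_\xi$ has Lipschitz constant $n^{O(1)}$ when $|\xi|^2\le2D$. A union bound over a grid of polynomial size therefore applies.

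Let $\zeta=(1-\operatorname{dist}(\cdot,\Xi))_+$. Give $\xi$ the prior density proportional to $\zeta(\xi)^2e^{-|\xi|^2/2}$. This density is at most $1+o(1)$ times the Gaussian density, and is at least the Gaussian density on $\Xi$. On its support, $\|g_\xi\|_\infty=o(1)$ and $\|g_\xi\|^2=O(v_n)$. Since $|\nabla\zeta|\le\mathbb 1_{\Xi^c}$ almost everywhere, its second moments and its Fisher information matrix satisfy
$$\mathbb E\xi\xi^T\succeq(1-o(1))\mathrm{Id},\qquad\mathcal I_{\rm prior}\preceq(1+o(1))\mathrm{Id}.\tag{13}$$

*Step 2: the margins.* Let $\delta_n=n^{-1/2}\log n$. If $\gamma=1$, draw $\tau$ independently of $\xi$, uniformly from the set $\Theta$ of probability vectors with $\max_l|\tau_l-1/K|\le\delta_n$. If $\gamma=0$, set $\tau_l=1/K$. Let $p_1=K\tau_l$ on $I_l$, and give the observations the density
$$p_1(y_1)\,(c_0+g_\xi)(\mathbf y),\qquad\mathbf y\in I^d.$$

Each factor of $e_\iota$ integrates to zero over its cell. So the first marginal density is $p_1$, and the others are $p_j(y_j)=\int p_1(y_1)c_0(\mathbf y)\,d\mathbf y_{-j}$. None depends on $\xi$. With $F_j$ the corresponding distribution functions, the copula density is $c_{\xi,\tau}=W_\tau(c_0+g_\xi)$, where
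$$W_\tau h(\mathbf u)=\frac{h(F_1^{-1}(u_1),\dots,F_d^{-1}(u_d))}{\prod_{j\ge2}p_j(F_j^{-1}(u_j))}.$$

If $\gamma=0$, then $W_\tau$ is the identity. If $\gamma=1$, then $F_1^{-1}-\mathrm{id}$ is $O(\delta_n)$ in Lipschitz norm. For $j\ge2$, $p_j-1$ and $F_j^{-1}-\mathrm{id}$ are $O(\delta_n)$ in every $C^r$ norm, since $c_0$ is a polynomial. Use $\mathcal E$ in the first coordinate, where $\beta_1<1$, and powers of $\mathcal L$ in the others. In both cases we get
$$\|W_\tau c_0-c_0\|_\beta=O(\delta_n)=o(v_n^{1/2}),\qquad\|W_\tau h\|=(1+O(\delta_n))\|h\|.\tag{14}$$

*Step 3: the ellipsoid constraint.* The function $W_\tau e_\iota$ is a tensor product. Its $j$-th factor has the form $y=\alpha\,(\sqrt2\cos\theta-\mu_{i_j})$, with $\alpha$ smooth and compactly supported inside $F_j(I_{l_j})$. On this support $\theta'=\pi Ki_j(1+o(1))$, and each derivative of $\alpha$ and of $\theta/i_j$ is bounded uniformly in $n$ and $\tau$. Hence, for every integer $p\ge1$,
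$$\mathcal L^py=\big(u(1-u)\theta'^2\big)^py+O(i_j^{2p-1}).$$
So $\|\mathcal L^py\|\le(1+o^*(1))(N_jx_{\iota j})^{2p}$, while $\|y\|\le1+o(1)$. Hölder's inequality gives $\sum m^ty_m^2\le(1+o^*(1))(N_jx_{\iota j})^t$ for every fixed $t>0$. Uniformly in $\tau$, therefore,
$$\|W_\tau e_\iota\|_\beta^2\le(1+o^*(1))\frac{a(\mathbf x_\iota)}{v_n},\qquad\sum_{\mathbf m}(1+a(\mathbf m))^2\langle W_\tau e_\iota,Q_{\mathbf m}\rangle^2=O(v_n^{-2}).$$

For standard Gaussian $\xi$, the first bound and (12) show that $\|W_\tau g_\xi\|_\beta^2$ has mean at most $J_0\int as+o^*(1)$. By the second bound, (14) and the dual form of (11), its variance is
$$2\sum_{\iota,\iota'}\sigma_\iota^2\sigma_{\iota'}^2\langle W_\tau e_\iota,W_\tau e_{\iota'}\rangle_\beta^2=O(1/\Pi).$$
Also $|\langle c_0,W_\tau g_\xi\rangle_\beta|\lesssim\|g_\xi\|$, because $c_0$ is a polynomial. Thus, for small $\varepsilon$ and large $K$, the prior probability that $c_{\xi,\tau}\in\mathcal F$ tends to $1$.

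All the $c_{\xi,\tau}$ lie in an $L^2$ ball of radius $O(v_n^{1/2})$ about $c_0$. Projecting an estimator on this ball does not increase its loss, and makes the loss $O(v_n)$. The exceptional prior mass therefore costs $o(v_n)$. By (14),
$$\mathcal R_n^\star\ge\mathcal B_n-o(v_n),\tag{15}$$
where $\mathcal B_n$ is the Bayes risk for estimating $W_\tau g_\xi$.

*Step 4: the posterior of the margins.* The label of an observation is the cell containing its first coordinate. Let $n_l$ count the labels equal to $l$. The likelihood factorizes, so $\xi$ and $\tau$ are independent given the data. Moreover, $\overline W=\mathbb E[W_\tau\mid\text{data}]$ depends only on the labels, and $\xi$ is independent of the pair formed by $\tau$ and the labels. We claim that
$$\mathbb E\|\overline We_\iota\|^2=\lambda(\mathbf x_\iota)+o^*(1).\tag{16}$$

For $\gamma=0$ this says that $\|e_\iota\|^2=1+o^*(1)$, which holds by the choice of $\chi$. Let $\gamma=1$, and let $\tau,\tau'$ be independent draws from the posterior. The left side of (16) equals $\mathbb E\langle W_\tau e_\iota,W_{\tau'}e_\iota\rangle$.

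The posterior is the Dirichlet$(n_1+1,\dots,n_K+1)$ law restricted to $\Theta$. With probability tending to $1$, $(n_l/n)_l$ lies in $\Theta$ at distance at least $\sqrt{\log n/n}$ from its relative boundary. The restriction is then negligible. The central limit theorem for Dirichlet laws gives
$$\sqrt n(\tau-\tau')\Rightarrow\mathcal N\big(0,\,2(K^{-1}\mathrm{Id}-K^{-2}\mathbf 1\mathbf 1^T)\big).$$
Hence $\Lambda(t)=\sqrt n(F_1^\tau-F_1^{\tau'})(t)$ tends in law to a centered normal variable with variance $2t(1-t)+O(1/K)$.

In $\langle W_\tau e_\iota,W_{\tau'}e_\iota\rangle$, each factor with $j\ge2$ is $1+o^*(1)$, since $N_j\delta_n\to0$ by (F3). For the first factor we use
$$(F_1^{\tau'})^{-1}(F_1^\tau(t))=t+\Lambda(t)/\sqrt n+O(\delta_n^2)$$
and the product formula for cosines. The term with the sum of the phases is $o(1)$ after integration by parts, since $\Lambda$ has Lipschitz constant $O(\log n)$. The first factor therefore equals
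$$\int K\chi^2(Kt-l_1+1)\cos\Big(\frac{x_{\iota1}\Lambda(t)}{\sqrt{z_1(1-z_1)}}\Big)dt+o(1).$$
Its expectation is $e^{-x_{\iota1}^2}+o^*(1)$, which proves (16).

*Step 5: the Bayes risk.* Let $\widehat\xi$ be the posterior mean of $\xi$. Posterior independence gives
$$\mathcal B_n=\mathbb E\|(W_\tau-\overline W)g_\xi\|^2+\mathbb E\|\overline Wg_{\xi-\widehat\xi}\|^2.\tag{17}$$
Since $\xi$ is independent of $W_\tau-\overline W$, (13), (14) and (16) bound the first term below by
$$\sum\sigma_\iota^2\big(1-\lambda(\mathbf x_\iota)+o^*(1)\big).$$

The second term is needed only when $\nu=1$, in which case $n\sigma_\iota^2=c_0(\mathbf z)s_\iota$. Given the labels, the observations are independent, with densities $K(c_0+g_\xi)\mathbb 1(y_1\in I_l)$. The event $K\max_ln_l\le(1+\varepsilon)n$ has probability tending to $1$. On it, (11) applied cube by cube shows that their Fisher information satisfies
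$$t^T\mathcal I_{\rm data}\,t\le(1+\varepsilon)n\int\frac{g_t^2}{c_0+g_\xi}\le(1+o^*(1))\sum s_\iota t_\iota^2.$$

The van Trees inequality states that the second moment matrix of $\xi-\widehat\xi$ is at least $(\mathcal I_{\rm prior}+\mathbb E\mathcal I_{\rm data})^{-1}$. It applies given the labels, because the prior density is Lipschitz with compact support, and the likelihood is smooth and positive there. By (13), this matrix is at least $(1-o^*(1))\operatorname{diag}(1/(1+s_\iota))$.

The operator $\overline W$ is uniformly bounded, and is fixed given the labels. By (16), the second term of (17) is therefore at least
$$\sum\sigma_\iota^2\,\frac{\lambda(\mathbf x_\iota)+o^*(1)}{1+s_\iota}.$$
Now (12) and (15) give (10).

*Step 6: optimization over $s$.* For $\kappa\in\mathcal K$, elementary calculus gives, pointwise,
$$\sup_{t\ge0}\Big\{(1-\lambda-\kappa a)t+\frac{\nu\lambda t}{1+t}\Big\}=\nu\lambda w_\kappa^2.$$
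It follows that
$$\sup_{s\in\mathcal S}\Big(\Phi(s)-\kappa\int as\Big)=\nu V(\kappa).$$
Indeed, one takes $s=0$ when $\nu=0$, and continuous truncations of $w_\kappa/(1-w_\kappa)$ when $\nu=1$. For $\kappa\ge0$ outside $\mathcal K$, the supremum is infinite. In that case either $1-\lambda>\kappa a$ on a nonempty open set, or $\gamma=\kappa=0$ and $\Phi(s)=\int s/(1+s)$.

The function $P(t)=\sup\{\Phi(s):s\in\mathcal S,\ \int as\le t\}$ is thus finite, concave and nondecreasing. Let $\kappa\ge0$ be a supergradient at $t_0=L_0/J_0$. Then
$$P(t_0)\ge\kappa t_0+\sup_{s\in\mathcal S}\Big(\Phi(s)-\kappa\int as\Big).$$
Hence $\kappa\in\mathcal K$ and $J_0P(t_0)\ge\Psi(c_0,\kappa)$. Since $P$ is continuous at $t_0$, (10) completes the proof. ∎

### Proof of Theorem 1

Let $\overline{\mathcal F}$ be the set of copula densities with $\|c\|_\beta^2\le L$. It is convex and weakly compact for the Hilbert norm $\|\cdot\|_\beta$. The function $\Psi$ is concave and weakly upper semicontinuous in $c$. It is convex and continuous in $\kappa$, since $\lambda w_\kappa^2=(\sqrt\lambda-\sqrt{\kappa a-1+\lambda})_+^2$. Under these conditions, Sion's (1958) theorem gives
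$$\inf_{\mathcal K}\sup_{\overline{\mathcal F}}\Psi=\sup_{\overline{\mathcal F}}\inf_{\mathcal K}\Psi .$$

For $c\in\overline{\mathcal F}$ and $\varepsilon\in(0,1)$, put $c_0=(1-\varepsilon)c_k+\varepsilon$. By Proposition 1, this is a positive polynomial in $\mathcal F$ with $\|c_0\|_\beta\le\|c\|_\beta$. For large $k$ it satisfies $J(c_0)\ge(1-\varepsilon)J(c)$. Hence $\Psi(c_0,\cdot)\ge(1-\varepsilon)\Psi(c,\cdot)$. Propositions 3 and 4 now give
$$\lim_n v_n^{-1}\mathcal R_n^\star=\inf_{\mathcal K}\sup_{\mathcal F}\Psi=\sup_{\mathcal F}\inf_{\mathcal K}\Psi .$$

The function $\sup_{\mathcal F}\Psi(\cdot,\kappa)$ is finite and lower semicontinuous. It is at least $\kappa(L-1)+\nu V(\kappa)$, which diverges as $\kappa\to\infty$, and also as $\kappa\to0$ when $\gamma=0$. So the infimum is attained and is positive.

If $\Delta>0$, then $\sup_{\mathcal F}\Psi=\kappa(L-1)$, which gives ii). Part iii) is the definition of $\Psi$. If $\Delta<0$, the set $\{a\le t\}$ has volume $\mathcal Vt^{1/b}$, so
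$$V(\kappa)=\frac{\mathcal V\,b^2}{(b+1)(b+2)}\,\kappa^{-1/b}.$$
Minimizing $\Psi(c,\cdot)$ for each $c$ gives i). ∎

### Proof of Corollary 1

Suppose the margins are known. Whatever $\beta$ is, set $\gamma=0$, $\nu=1$ and $v_n=n^{-b/(b+1)}$. Use the unbiased coefficients $n^{-1}\sum_iQ_{\mathbf m}(\mathbf U_i)$. Step 1 of the proof of Proposition 2, with $Q_m^2$ in place of $\psi_{m,k}$, gives (2) with $\lambda_m\equiv1$. Proposition 3 follows as before. For $\gamma=0$, the proof of Proposition 4 uses only uniform margins and does not use (F3). The proof of Theorem 1 i) then gives $\mathcal R_n^\circ\sim\Upsilon^\circ n^{-b/(b+1)}$.

It remains to show that $\Upsilon>\Upsilon^\circ$ when $\Delta=0$. Let $\kappa$ attain $\Upsilon$. The expression
$$\sqrt\lambda\,w_\kappa=\frac{(1-\kappa a)_+}{\sqrt\lambda+\sqrt{\kappa a-1+\lambda}}$$
is strictly decreasing in $\lambda$ where $\kappa a<1$. Replacing $\lambda$ by $1$ therefore strictly decreases $V(\kappa)$. Since $J\ge(2/\pi)^d$ on $\mathcal F$, it also strictly decreases $\sup_{\mathcal F}\Psi(\cdot,\kappa)$. The resulting value is at least $\Upsilon^\circ$. ∎
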